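# Trading Step Bounds for Supervisor Size in Quantitatively Nonblocking Supervisory Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantitatively nonblocking supervisor makes a fully observed finite-state plant complete each of $k\ge2$ tasks within a prescribed number $N_i$ of steps, at all times and along all trajectories. The known synthesis method uses up to $\prod_iN_i$ copies of the plant. We determine how much of this cost can be saved when every bound may be stretched by a factor $\alpha>1$. Apart from factors polynomial in the plant size and the largest bound, the worst-case number of supervisor states is exponential in $k$. Its base lies between $\lceil1/(\alpha-1)\rceil$ and $1+1/(\alpha-1)$ for $\alpha<2$, and between $2^{1/\lfloor\alpha\rfloor}$ and $2^{1/(\alpha-1)}$ for $\alpha\ge2$. These estimates give infinitely many sharp thresholds. The upper bounds come from an algorithm that retains all the behavior of the optimal exact supervisor. The lower bounds hold for every supervisor, however restrictive. For bounds written in unary, we also prove that deciding solvability up to a fixed stretch $\alpha$ is EXPTIME-complete if $\alpha<2$ and PSPACE-complete if $\alpha\ge2$.

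## 1 Introduction

In the supervisory control theory of discrete-event systems [1], a nonblocking supervisor keeps the completion of a task possible, but gives no guarantee on when it happens. Zhang, Wang, Wang and Cai [2] add such a guarantee. They divide the marker states into $k$ tasks and require that task $i$ always be completed within $N_i$ steps. They prove that a maximally permissive supervisor exists whenever there is any solution, and compute it by attaching one step counter per task to the plant.

The resulting state bound is proportional to $\prod_iN_i$, which is prohibitive for even a modest number of tasks. Step bounds, however, are usually design targets with some tolerance. It is therefore natural to ask what a given tolerance saves. Suppose the bounds $N_i$ can be met, and we accept a supervisor that meets the bounds $\alpha N_i$. How many states does it need, and how hard is it to find?

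We answer both questions. Let $n$ be the number of plant states and $N^*=\max_iN_i$. In the table, $\gamma(\alpha)$ is the base of the exponential dependence on $k$ of the worst-case number of supervisor states, with factors polynomial in $n$ and $N^*$ disregarded. The last column assumes unary bounds.

| Fixed stretch | Supervisor size | Deciding solvability up to stretch $\alpha$ |
|---|---|---|
| $1<\alpha<2$ | $\lceil\frac1{\alpha-1}\rceil\le\gamma(\alpha)\le1+\frac1{\alpha-1}$ | EXPTIME-complete |
| $\alpha\ge2$ | $2^{1/\lfloor\alpha\rfloor}\le\gamma(\alpha)\le2^{1/(\alpha-1)}$ | PSPACE-complete |

Thus a tolerance $\varepsilon$ replaces the product of the bounds by about $(1/\varepsilon)^k$, and a large stretch $\alpha$ replaces it by about $2^{k/\alpha}$. Neither can be improved substantially. A stretch of order $k/\log n$ suffices for polynomial size, and in the worst case it is necessary. For $\alpha<2$ we also obtain running-time lower bounds that need no complexity assumption. These apply to symbolic and modular synthesis methods as well.

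Three lines of earlier work are related. First, bounded nonblockingness has been extended to timed systems [3], and large bounds have been treated symbolically in reactive synthesis [4]. In both cases the goal is to meet the given bounds exactly.

Second, hardness is known for neighboring exact problems. Games in which $k$ sets must each be visited once are PSPACE-complete and need exponential memory [5, 6]. Routing with revisit deadlines and no adversary is PSPACE-complete [7]. Multidimensional window parity games are EXPTIME-complete [8], and remain so when the bound is left free. Our problem becomes easy under a large enough stretch, so its hardness has to come from the deadlines and still survive their relaxation.

Third, the closest work concerns the trade-off between the size and the quality of strategies. Weinert and Zimmermann [9] exhibit gradual trade-offs in a family of finitary parity games. Tentrup, Weinert and Zimmermann [10] do so for families of Prompt-LTL formulas. They also approximate the optimal bound within a factor of two, using the alternating-color technique of [11]. To our knowledge, no earlier result gives nearly matching worst-case bounds for every stretch, or the change of complexity at stretch two.

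Several of our tools have precedents. For $\alpha=2$ and equal bounds, our monitor is essentially the block decomposition of [10, 11]. Its staggered resets resemble clock page replacement [12]. The offers in Section 5.2 resemble moves in Picker–Chooser games [13], and the dimension argument there follows the general-position method of Lovász [14] and Alon [15]. The PSPACE-hardness proof amplifies the reduction of [5].

Section 2 gives preliminaries and an example, and Section 3 formulates the relaxed problem and the main theorem. Section 4 presents the algorithm, Section 5 the lower bounds on size, and Section 6 the complexity results. Section 7 concludes.

## 2 Preliminaries and Motivating Example

### 2.1 Quantitatively Nonblocking Supervisory Control

A plant is a deterministic generator $\mathbf G=(Q,\Sigma,\delta,q_0,F)$ with $n$ states and closed behavior $L(\mathbf G)$. Each event is controllable or uncontrollable, and all events are observed. The marker set $F$ is partitioned into nonempty sets $F_1,\dots,F_k$, where $k\ge2$. Task $i$ is *served* whenever the plant is in $F_i$.

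As usual, a specification $E$ can be absorbed into the plant by taking the product with a complete automaton for $E$. The product has marked behavior $E\cap L_m(\mathbf G)$. We assume that this has been done.

A supervisory control $V$ assigns to each string a set of enabled events containing all uncontrollable events. Its closed behavior is $L(V/\mathbf G)$. A *run* is the sequence of plant states visited by a string.

**Definition 1 ([2]).** Let $\mathbf N=(N_1,\dots,N_k)$ be positive integers. The control $V$ is quantitatively nonblocking with respect to $\mathbf N$, or briefly *meets* $\mathbf N$, if the following holds for every $s\in L(V/\mathbf G)$ and every $i$. There is a closed-loop continuation of $s$, possibly empty, that ends at its first visit to $F_i$, and all such continuations have length at most $N_i$. We call $\mathbf N$ *solvable* if some $V$ meets it.

**Lemma 1.** *$V$ meets $\mathbf N$ if and only if*

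*(a) the closed loop has no deadlock, and*

*(b) in every closed-loop run and for every $i$, any $N_i+1$ consecutive states include a state of $F_i$.*

*Proof:* Suppose $V$ meets $\mathbf N$. Every state lies outside some $F_i$, so every closed-loop string has a nonempty continuation. This gives (a). If $N_i+1$ consecutive states avoid $F_i$, extend them to the next visit to $F_i$. The result is a first-visit continuation longer than $N_i$, which is impossible. This gives (b).

Conversely, by (a) every closed-loop string can be continued for $N_i$ steps. By (b) every such continuation visits $F_i$. ∎

A deterministic generator $\mathbf S$ *realizes* $V$ if $L(\mathbf S)\cap L(\mathbf G)=L(V/\mathbf G)$. The *size* of $V$ is the least number of states of such an $\mathbf S$. Hence lower bounds on size remain valid after supervisor reduction.

### 2.2 Motivating Example

**Example 1.** A vehicle serves 20 zones and must return to each within 100 steps. Uncontrollable detours may decide which zone comes next, so the visiting order cannot simply be fixed in advance. The state bound of [2] is $10^{40}$ times the plant size.

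Suppose instead that every 100 steps we start a checklist of all zones, to be completed within 100 steps. Any behavior that meets the original bounds passes this test. Any behavior that passes it returns to each zone within 200 steps. The test needs a clock and 20 bits, that is, about $10^8$ states.

Now divide the zones into five groups of four, and start the checklists of the groups in turn, 100 steps apart. Only one checklist is active at a time. The guarantee becomes 600 steps, and the test needs only $500\cdot2^4=8000$ states. ⋄

## 3 Relaxed Supervisory Control Problem Formulation

For $\alpha\ge1$ write $\alpha\mathbf N=(\lfloor\alpha N_1\rfloor,\dots,\lfloor\alpha N_k\rfloor)$. We relax the quantitatively nonblocking supervisory control problem (QNSCP) of [2] as follows.

**$\alpha$-QNSCP.** *Given $\mathbf G$ and $\mathbf N$, either report correctly that $\mathbf N$ is unsolvable, or construct a supervisory control $V$ with the following properties.*

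- ***Relaxed quantitative nonblockingness.*** *$V$ meets $\alpha\mathbf N$.*
- ***Permissiveness.*** *$L(V'/\mathbf G)\subseteq L(V/\mathbf G)$ for every $V'$ that meets $\mathbf N$.*

For $\alpha=1$ this is the original problem. Only the step bounds are relaxed: $V$ is still nonblocking and still enforces the specification.

**Definition 2.** For $\alpha>1$, let $\gamma(\alpha)$ be the infimum of the numbers $\gamma\ge1$ with the following property. For some polynomial $p$, every solvable instance has a supervisory control that meets $\alpha\mathbf N$ and has size at most $p(n,N^*)\gamma^k$.

**Theorem 1.** *We have*
$$\Big\lceil\frac1{\alpha-1}\Big\rceil\le\gamma(\alpha)\le1+\frac1{\alpha-1}\qquad(1<\alpha<2),$$
$$2^{1/\lfloor\alpha\rfloor}\le\gamma(\alpha)\le2^{1/(\alpha-1)}\qquad(\alpha\ge2).$$
*For every integer $m\ge1$ there are two sharp thresholds:*

*(i) $\gamma(\alpha)\ge m+1$ if $\alpha<1+1/m$, and $\gamma(\alpha)<m+1$ if $\alpha>1+1/m$;*

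*(ii) $\gamma(\alpha)\ge2^{1/m}$ if $\alpha<m+1$, and $\gamma(\alpha)<2^{1/m}$ if $\alpha>m+1$.*

*All these statements remain true if permissiveness is also required in Definition 2.*

In the worst case, then, giving up permissiveness saves little. The proof is completed at the end of Section 5.

## 4 A Relaxed Supervisor and Its Computation

Fix $\alpha>1$ and put $x=1/(\alpha-1)$. We extend the checklists of Example 1 to arbitrary bounds and arbitrary stretch, using one clock for all tasks.

### 4.1 The Checkpoint Monitor

Define
$$P=kN^*,\qquad p_i=\lfloor\alpha N_i\rfloor-N_i+1,\qquad a_i=\lceil P/p_i\rceil .$$
Note that $p_i>(\alpha-1)N_i$. Given an offset $\varphi_i\in\{0,\dots,P-1\}$, the *$i$-checkpoints* are the integers in
$$\varphi_i+\{0,p_i,\dots,(a_i-1)p_i\}+P\mathbb Z .$$
There are $a_i$ of them per period $P$, and any $p_i$ consecutive integers contain one. Let $j_i(t)$ be the number of $i$-checkpoints in $(t-N_i,t]$.

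Call a run $q_0,\dots,q_t$ *accepted* if, for every $i$ and every $i$-checkpoint $c$ with $0\le c\le t-N_i$, one of $q_c,\dots,q_{c+N_i}$ lies in $F_i$.

**Proposition 1.** *A run that satisfies condition (b) of Lemma 1 for $\mathbf N$ is accepted. An accepted run satisfies that condition for $\alpha\mathbf N$. The accepted runs are recognized by a deterministic automaton, the monitor, whose number of states is at most*
$$W=\sum_{t=0}^{P-1}\prod_{i=1}^k\big(1+j_i(t)\big).$$

*Proof:* The first claim is immediate. For the second, consider the states at times $t,\dots,t+\lfloor\alpha N_i\rfloor$. There is an $i$-checkpoint $c$ in $[t,t+p_i-1]$, and $c+N_i\le t+\lfloor\alpha N_i\rfloor$. So one of these states lies in $F_i$.

For the third claim, call an $i$-checkpoint $c\in[0,t]$ *open* at time $t$ if none of $q_c,\dots,q_t$ lies in $F_i$. Let $u_i$ be the number of open $i$-checkpoints. They are necessarily the $u_i$ most recent ones. Hence some open $i$-checkpoint is at most $t-N_i$ exactly when $u_i>j_i(t)$.

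The monitor stores $(t\bmod P,u_1,\dots,u_k)$, with all $u_i=0$ before time 0. On reading $q_t$, it sets $u_i=0$ if $q_t\in F_i$. Otherwise it increases $u_i$ by one if $t$ is an $i$-checkpoint. The transition is undefined if this makes some $u_i$ exceed $j_i(t)$. The monitor recognizes exactly the accepted runs, and its states satisfy $0\le u_i\le j_i(t)$. ∎

### 4.2 Choice of Offsets

The offsets should keep the checklists of different tasks from overlapping too much. Fix an integer $d\ge1$ and a rational $\beta$ with
$$2^{1/d}-1\le\beta\le\frac{(d+1)\ln2}{d^2},$$
taking $\beta=1$ if $d=1$. Since $e^z\le1+z+z^2$ on $[0,1]$, this interval has length at least $1/(5d^2)$. Choose $\varphi_1,\dots,\varphi_k$ in turn, each $\varphi_i$ minimizing
$$\Psi_i=\sum_{t=0}^{P-1}\prod_{l\le i}\big(1+\beta j_l(t)\big).\tag{1}$$
Put
$$M_1=3kN^*\Big(\frac{\alpha}{\alpha-1}\Big)^k,\qquad M_d=4(kN^*)^d\,2^{(1+1/d)k/(\alpha-1)}\quad(d\ge2).$$

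**Proposition 2.** *With these offsets, $W\le M_d$.*

*Proof:* Each integer is an $i$-checkpoint for exactly $a_i$ of the $P$ offsets. So for each $t$, the mean of $j_i(t)$ over $\varphi_i$ is
$$\frac{N_ia_i}P\le\frac{N_i}{p_i}+\frac{N_i}P\le x+\frac1k .$$
It follows that $\Psi_i\le\Psi_{i-1}(1+\beta(x+1/k))$, where $\Psi_0=P$. For $d=1$ we obtain
$$W=\Psi_k\le P(1+x)^k(1+1/k)^k\le M_1 .$$

For general $d$, concavity gives $(1+j)^{1/d}\le1+(2^{1/d}-1)j\le1+\beta j$ for every integer $j\ge0$. Therefore
$$W\le\sum_t\Big(\prod_i(1+\beta j_i(t))\Big)^d\le\Psi_k^{\,d}\le P^de^{d\beta(kx+1)}\le P^d\,2^{(1+1/d)(kx+1)} .$$
For $d\ge2$ the last expression is at most $M_d$. ∎

### 4.3 Computation of the Supervisor

**Algorithm 1.**

**Input:** $\mathbf G$, $\mathbf N$, the stretched bounds $\alpha\mathbf N$, and an integer $d\ge1$.

**Output:** A generator $\mathbf S$, or the report that $\mathbf N$ is unsolvable.

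**Step 1.** Choose the offsets by minimizing (1), and form the product of $\mathbf G$ with the monitor.

**Step 2.** Compute the largest set $Z$ of product states with two properties at every $z\in Z$: each uncontrollable event that the plant can execute leads into $Z$, and at least one event leads into $Z$.

**Step 3.** If the initial product state is not in $Z$, report that $\mathbf N$ is unsolvable. Otherwise output the restriction $\mathbf S$ of the product to $Z$.

**Theorem 2.** *For every $\alpha>1$ and $d\ge1$, Algorithm 1 solves $\alpha$-QNSCP. Its output has at most $nM_d$ states. Its running time is $M_d$ times a polynomial in the input length, $N^*$ and $d$.*

*Proof:* Suppose $\mathbf S$ is returned. By Step 2, it generates the closed behavior of a deadlock-free supervisory control $V$. All its runs are accepted, so $V$ meets $\alpha\mathbf N$ by Proposition 1 and Lemma 1.

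Now let $V'$ meet $\mathbf N$. All its runs are accepted. The product states that they reach form a set with both properties of Step 2, so this set lies in $Z$. Hence the algorithm does not report unsolvability, and $L(V'/\mathbf G)\subseteq L(\mathbf S)$.

The state bound follows from Proposition 2. Step 1 tries $P$ offsets for each task. Step 2 repeatedly deletes offending states. If each state keeps a count of its remaining successors, each transition is handled a constant number of times. ∎

## 5 Lower Bounds on Supervisor Size

### 5.1 Round Plants

All our lower bounds use plants of the following kind. A *round plant* has no deadlock, and each of its runs alternates between pauses and rounds, beginning with a pause.

- A *pause* is a chain of $T$ unmarked states without choices.
- A *round* passes through between 1 and $B$ states, where $B$ does not depend on $T$.

The plant may carry finite data across a pause, by having one copy of the chain for each value. To serve task $i$, it passes through a marker state placed in $F_i$.

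Each transition has its own event. The events leaving a state are either all controllable, in which case *the supervisor moves*, or all uncontrollable, in which case *the environment moves*. A deadlock-free control enables at least one move whenever the supervisor moves. If it enables several, our arguments follow any one of them. All the plants constructed below are nonblocking.

Call $V$ *$m$-fair* if it is deadlock-free and, in every closed-loop run, each task is served in any $m$ consecutive rounds. Long pauses turn step bounds into conditions of this form.

**Lemma 2.** *Let $m\le m'$ be positive integers and $1\le\alpha<(m'+1)/m$. Put*
$$T=\Big\lceil\frac{\alpha(m+1)B+1}{m'+1-\alpha m}\Big\rceil,\qquad N=mT+(m+1)B,\qquad\mathbf N=(N,\dots,N).$$
*Then every $m$-fair control meets $\mathbf N$, and every control that meets $\alpha\mathbf N$ is $m'$-fair.*

*Proof:* Under an $m$-fair control, a segment of a run that avoids $F_i$ meets at most $m$ pauses, and therefore at most $m+1$ rounds. So it has at most $N$ states.

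Conversely, suppose a deadlock-free control lets a task be missed in $m'$ consecutive rounds. Together with the pauses before, between and after them, these rounds give at least $(m'+1)T\ge\alpha N+1$ consecutive states without that task. Both claims now follow from Lemma 1. ∎

In the next two proofs, $\mathbf H$ denotes the reachable part of $\mathbf G\times\mathbf S$, where $\mathbf S$ is a smallest realization of $V$. It generates $L(V/\mathbf G)$, and its number of states $M$ is at most $n$ times the size of $V$.

### 5.2 Large Stretch

**Theorem 3.** *Let $k\ge2$, $\alpha\ge1$, $r=\lfloor\alpha\rfloor$ and $g=\lceil k/r\rceil$. There is a solvable instance with $k$ tasks and equal bounds in which every control that meets $\alpha\mathbf N$ has size at least*
$$\frac1n\binom g{\lceil g/2\rceil}\ \ge\ \frac{2^{k/r}}{n(k+1)} .$$
*Here $n$ and $N^*$ are polynomial in $k$, $\alpha$ and $1/(r+1-\alpha)$.*

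The difficulty is that a relaxed supervisor may ignore some services, forget others, and decide adaptively which tasks to track. We handle all these possibilities by representing what it knows as a product of linear forms. Forgetting then amounts to passing to a divisor.

*Proof:* **The plant.** In an *offer of size $h$*, the supervisor names $h$ tasks one at a time, in increasing order. Only names that leave room to complete the list are available. After each name the environment either passes or takes it, and it must take the last one. The task taken is served, and the offer ends.

The plant needs to store only $h$, the latest name and the number of names so far. A round consists of $k$ offers, of sizes $k,k-1,\dots,1$. So there are $O(k^3)$ states outside the pause, and $B=O(k^2)$. Choose $T$ and $N$ by Lemma 2 with $m=1$ and $m'=r$.

The control that always offers the tasks not yet served in the current round is 1-fair. Hence $\mathbf N$ is solvable. Now let $V$ meet $\alpha\mathbf N$, so that $V$ is $r$-fair.

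**Certified tasks.** A *node of level $j$* is a pair $v=(j,z)$, where $z$ is a state in which $\mathbf H$ can be at the end of the $j$th offer. At level 0, $z$ is the initial state. Let $C(v)$ be the set of tasks that are served on *every* path of $\mathbf H$ from the initial state that ends its $j$th offer in $z$. Then $C(v)$ is empty at level 0, and it contains all tasks at level $rk$.

Starting from a node $v$, follow $\mathbf H$ through the next offer while the environment passes. This produces a full list $A(v)$ of names. The environment could take any $i\in A(v)$ when it is named. This leads to a *child* $v_i$ along a path that serves only $i$. Every path to $v$ can be extended by that path, so
$$C(v_i)\subseteq C(v)\cup\{i\}\qquad(i\in A(v)).\tag{2}$$

There must be a node $w$, at a level divisible by $k$, all of whose descendants $v$ lying $k$ levels below it satisfy $|C(v)\setminus C(w)|\ge g$. Otherwise we could descend from level 0 through $r$ rounds, gaining at most $g-1$ tasks in each. We would arrive at level $rk$ with at most $r(g-1)<k$ tasks.

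Fix such a $w$, and put
$$D(v)=C(v)\setminus C(w),\qquad a=\lceil g/2\rceil,\qquad h=g-a+1 .$$
By (2), $|D|$ increases by at most one per level. So every descendant of $w$ at depth $k-h+1$ has $|D|\ge g-(h-1)=a$.

Form the tree of descending paths from $w$, and stop each path at its first node with $|D|=a$. Every inner node has $|D|<a$ and depth at most $k-h$, so it satisfies $|A(v)|\ge h$. Within one round, the state $z$ determines the level. Hence at most $M$ distinct sets $D(v)$ occur at the leaves.

**Dimension count.** Let $\mathcal P_j$ be the space of real homogeneous polynomials of degree $j$ in $y_1,\dots,y_h$. Define
$$\ell_i=y_1+iy_2+\dots+i^{h-1}y_h,\qquad f_D=\prod_{i\in D}\ell_i .$$
Any $h$ of the forms $\ell_1,\dots,\ell_k$ span $\mathcal P_1$, by the Vandermonde determinant. Let $U\subseteq\mathcal P_a$ be the span of the polynomials $f_{D(v)}$ over all leaves $v$. Then $\dim U\le M$.

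We claim that every node $v$ of the tree satisfies
$$f_{D(v)}\,\mathcal P_{a-|D(v)|}\subseteq U.\tag{3}$$
This holds at the leaves. Let $v$ be an inner node whose children satisfy (3). By (2), $f_{D(v_i)}$ divides $f_{D(v)}\ell_i$. Therefore
$$f_{D(v)}\,\ell_i\,\mathcal P_{a-|D(v)|-1}\subseteq f_{D(v_i)}\,\mathcal P_{a-|D(v_i)|}\subseteq U\qquad(i\in A(v)).$$
The forms $\ell_i$ with $i\in A(v)$ span $\mathcal P_1$. So the spaces $\ell_i\mathcal P_{a-|D(v)|-1}$ together span $\mathcal P_{a-|D(v)|}$, which proves (3) for $v$.

At the root, $D(w)$ is empty, and (3) says that $\mathcal P_a\subseteq U$. Thus
$$M\ge\dim\mathcal P_a=\binom{h+a-1}a=\binom ga\ge\frac{2^g}{g+1}.\qquad∎$$

### 5.3 Small Stretch

When the stretch is small, the supervisor must also remember roughly when each task was served.

**Theorem 4.** *Let $m,b\ge1$ be integers, $k=(m+1)b$ and $1\le\alpha<1+1/m$. There is a solvable instance with $k$ tasks and equal bounds in which every control that meets $\alpha\mathbf N$ has size at least*
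$$\frac1n\cdot\frac{k!}{(b!)^{m+1}}\ \ge\ \frac{(m+1)^k}{n(k+1)^m}.$$
*Here $n$ and $N^*$ are polynomial in $k$ and $1/(m+1-\alpha m)$.*

*Proof:* **The plant.** In each round the environment first serves $b$ distinct tasks of its choice. The plant then passes through a *middle state*, after which the supervisor serves $b$ distinct tasks of its choice. Each side lists its tasks in increasing order, so $O(k^2)$ states suffice outside the pause. Apply Lemma 2 with $m'=m$.

Let the supervisor choose the $b$ tasks that, at the middle state, have gone unserved the longest. Consider any $m$ consecutive rounds. After the environment's first turn, at most $k-b=mb$ tasks remain to be served in these rounds. They have waited longer than all the others. So each of the supervisor's $m$ turns serves $b$ of them, or all that remain. This control is $m$-fair, and $\mathbf N$ is solvable.

**Profiles.** Let $V$ meet $\alpha\mathbf N$, so that $V$ is $m$-fair. Fix one enabled move at each state of $\mathbf H$ where the supervisor moves, and follow only these moves.

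Consider a history that ends at the middle state of round $j\ge m+1$. For $0\le l\le m$, let $Y_l$ be the set of tasks whose latest service was in round $j-l$. If each $Y_l$ has exactly $b$ elements, we call $(Y_0,\dots,Y_m)$ the *profile* of the history. It is then an ordered partition of the tasks.

Some history has a profile. Indeed, let the environment serve the same set in rounds $1,\dots,m+1$. By fairness, this set and the supervisor's first $m$ sets cover all $(m+1)b$ tasks, so they are pairwise disjoint.

After a history with profile $(Y_0,\dots,Y_m)$, fairness forces the supervisor to serve exactly $Y_m$. If the environment next serves a $b$-element set $A\subseteq Y_0\cup Y_m$, the new profile is
$$\big(A,\ (Y_0\cup Y_m)\setminus A,\ Y_1,\dots,Y_{m-1}\big).\tag{4}$$

**Every profile occurs.** The choice $A=Y_0$ rotates $Y_1,\dots,Y_m$ cyclically, and $m$ such rounds restore the profile. In one of these rounds we may instead obtain $A$ from $Y_0$ by exchanging one element with an element of the last class. The net effect of the $m$ rounds is then to swap any chosen element of $Y_0$ with any chosen element of any $Y_l$.

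A swap between two other classes is a composition of three such swaps. So all $k!/(b!)^{m+1}$ ordered partitions into classes of size $b$ occur as profiles.

**The state of $\mathbf H$ determines the profile.** From the end of a history with a profile, observe the set that the supervisor serves, and let the environment serve that same set in all later rounds. By (4), the supervisor's first $m$ sets in this experiment are $Y_m,Y_{m-1},\dots,Y_1$. The experiment depends only on the state of $\mathbf H$ in which it starts.

Hence $M\ge k!/(b!)^{m+1}$. This is the largest of at most $(k+1)^m$ multinomial coefficients that sum to $(m+1)^k$. ∎

*Proof of Theorem 1:* Since $k\le n$, Theorem 2 gives both $\gamma(\alpha)\le\alpha/(\alpha-1)$ and, as $d\to\infty$, $\gamma(\alpha)\le2^{1/(\alpha-1)}$. Both hold for all $\alpha>1$, with permissive supervisors.

For fixed $\alpha$, the instances of Theorems 3 and 4 have $n$ and $N^*$ polynomial in $k$. Theorem 3 thus gives $\gamma(\alpha)\ge2^{1/\lfloor\alpha\rfloor}$. Theorem 4 gives $\gamma(\alpha)\ge m+1$ whenever $\alpha<1+1/m$, and for $\alpha<2$ we may take $m=\lceil1/(\alpha-1)\rceil-1$. All the assertions follow from these four inequalities. ∎

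**Remark 1.** Theorems 2 and 3 allow $\alpha$ to depend on the instance. If $\alpha\ge1+k/\ln n$, Algorithm 1 with $d=1$ produces at most $3kn^2N^*$ states. If $\alpha$ is an integer and $\alpha=o(k/\log k)$, the instances of Theorem 3 have size polynomial in $k$ but require supervisors of superpolynomial size. So $k/\log n$ is the right order of stretch for polynomial size.

## 6 Complexity of Relaxed Solvability

A supervisor with many states may still have a short description as a program. We therefore study a problem in which no supervisor has to be written down.

In $\mathrm{GAP}(\alpha)$ the input is $\mathbf G$ and $\mathbf N$, with the bounds in unary. The answer must be *yes* if $\mathbf N$ is solvable, and *no* if $\alpha\mathbf N$ is unsolvable. Otherwise either answer is allowed. Any method for $\alpha$-QNSCP solves this problem.

We call $\mathrm{GAP}(\alpha)$ complete for a class if two conditions hold. Some language in the class gives correct answers, and every language in the class reduces in polynomial time to instances on which the answer is prescribed.

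**Theorem 5.**

*(i) For fixed $1\le\alpha<2$, $\mathrm{GAP}(\alpha)$ is EXPTIME-complete. There is $\kappa_\alpha>0$ such that no deterministic algorithm solves it in time $2^{\kappa_\alpha k}$ times a polynomial in the input length.*

*(ii) There is an absolute constant $\kappa>0$ such that, for each fixed $1<\alpha<3/2$, no deterministic algorithm solves $\mathrm{GAP}(\alpha)$ in time $(\alpha/(\alpha-1))^{\kappa k}$ times a polynomial in the input length.*

*(iii) For fixed $\alpha\ge2$, $\mathrm{GAP}(\alpha)$ is PSPACE-complete.*

*(iv) For fixed $0<\varepsilon<1$, $\mathrm{GAP}(k^{1-\varepsilon})$ has no polynomial-time algorithm unless P = NP.*

Parts (i) and (ii) are unconditional. By (ii), the exponential factor in the running time of Algorithm 1 is optimal for small stretch, up to an absolute constant in the exponent.

The threshold at two has a simple cause. With stretch two, a supervisor can afford to forget its whole past every $N^*$ steps. With any smaller stretch, the waiting times of the tasks can be made to store a machine tape indefinitely.

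We use three known results.

- Alternating polynomial time equals PSPACE. For a polynomial $s(\ell)\ge\ell$, every language decidable in deterministic time $2^{O(s(\ell))}$ is accepted by an alternating machine in space $O(s(\ell))$ [16].
- Some language $L_0$ is decidable in time $2^{O(\ell)}$ but not in time $O(2^\ell)$, where $\ell$ is the input length [17].
- For every $\varepsilon>0$, it is NP-hard to approximate the independence number of a $k$-vertex graph within a factor $k^{1-\varepsilon}$ [18].

We take alternating machines in a standard form. There is one binary tape of $s$ cells, which initially holds the input. Every computation halts, and every nonhalting configuration has a successor.

### 6.1 Stretch Below Two

*Proof of Theorem 5(i):* Exact solvability is decidable in exponential time by the counter construction of [2]. For hardness, choose $m\ge2$ with $\alpha<2-1/m$, and apply Lemma 2 with $m'=2m-2$. Given an alternating machine and an input, we build a round plant that has an $m$-fair control if the input is accepted, and no $(2m-2)$-fair control otherwise.

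**Flags.** For each cell $p$ and bit $a$ there is a *flag* $f=(p,a)$, which owns $m$ tasks $f_0,\dots,f_{m-1}$. To *charge* $f$ is to serve all of them. Number the rounds from 0. At the end of round $t$, the plant automatically serves $f_{t\bmod m}$ for every flag $f$.

During a round the supervisor may *claim* certain flags, each at most once. The environment either grants a claim, in which case the flag is charged, or challenges it.

A challenge to $f$ in round $t$ ends the simulation, including the automatic service. The plant then serves every task except $\tau=f_{t\bmod m}$ in each of the rounds $t,\dots,t+m-2$. In every later round it serves all tasks.

Call $f$ *dead* in round $t$ if it was not charged in rounds $t-m+1,\dots,t-1$. In the simulation below, claims occur only in rounds $t\ge m$, and a flag that can be claimed in a round is not charged in any other way in that round. This has two consequences.

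- If $f$ was charged in round $t-1$, a challenge leaves $\tau$ unserved for only $m-1$ consecutive rounds.
- If $f$ is dead, a challenge leaves $\tau$ unserved in all $2m-2$ rounds $t-m+1,\dots,t+m-2$. So a $(2m-2)$-fair control never permits the claim of a dead flag.

**Simulation.** Rounds are grouped into phases of $m$ rounds. The first phase has no claims. In each of its rounds the plant charges the flags that agree with the initial tape.

Each later phase simulates one machine step. The plant stores the machine state and the head position $p$, and proceeds as follows.

1. In every round of the phase, the supervisor may claim any flags of cells other than $p$.
2. In the first round it must also claim exactly one flag $(p,a)$. If the claim is granted, a machine transition for the scanned bit $a$ is selected. The supervisor selects it in an existential state, and the environment in a universal state.
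3. If the transition writes $a'$, the plant charges $(p,a')$ in each of the other $m-1$ rounds of the phase.

After acceptance, the plant serves all tasks in every round. After rejection, it serves nothing for $2m$ rounds and then serves all tasks in every round. The flags are processed in a fixed order within a round, so the plant can be built in time polynomial in $s$.

**Accepted input.** Let the supervisor follow an accepting strategy and, whenever it may, claim exactly the flags that agree with the tape. Every claimed flag was charged in the preceding round. The automatic service ensures $m$-fairness during the simulation. Acceptance preserves it, and so does a challenge, by the first consequence above.

**Rejected input.** Suppose $V$ is $(2m-2)$-fair, and let the environment grant all claims. We show by induction that, at the start of each simulating phase, every flag that disagrees with the tape is dead.

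This holds after the first phase. A dead flag away from the head is never claimed, so it stays dead. The claimed flag $(p,a)$ is not dead, so $a$ is the true scanned bit. Finally, $(p,1-a')$ is not charged in the last $m-1$ rounds of the phase, so it is dead at the start of the next phase.

The simulation is therefore faithful, and the environment can force rejection. The $2m$ empty rounds that follow contradict fairness. This proves EXPTIME-hardness.

The plant has $k=2ms$ tasks, and for $L_0$ we have $s=O(\ell)$. For small enough $\kappa_\alpha$, an algorithm with the stated running time would decide $L_0$ in time $O(2^\ell)$, which is impossible. ∎

*Proof of Theorem 5(ii):* Let $m=\lceil1/(\alpha-1)\rceil-1$. Then $m\ge2$ and $\alpha<1+1/m$. Apply Lemma 2 with $m'=m$.

Take the machine for $L_0$ and pack $\lfloor\log_2m!\rfloor$ bits into each tape cell. Give each new cell $m$ tasks, and encode its symbols as orderings of these tasks. A phase now has $3m$ rounds. In the first phase, the plant serves the tasks of each cell cyclically, one per round, in the order that encodes its initial symbol.

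Each later phase simulates one step. For every cell not under the head, the supervisor serves exactly one of its tasks per round. The scanned cell is treated as follows.

1. In the first $m$ rounds, the supervisor serves exactly one of its tasks per round, and the plant records the sequence. If the sequence encodes no symbol, the plant rejects. Otherwise a transition is selected as in part (i).
2. In each of the next $m$ rounds, the plant serves all tasks of the cell.
3. In the last $m$ rounds, the plant serves them one per round, in the order that encodes the new symbol.

Acceptance and rejection are treated as in part (i). For fixed $m$, the plant has polynomial size.

Consider $m+1$ consecutive rounds in each of which exactly one task of a given cell is served. Under an $m$-fair control, the first $m$ services are distinct, and so are the last $m$. Hence the last service equals the first. An $m$-fair control must therefore repeat every stored ordering, and the simulation is faithful. Conversely, repeating the orderings while following an accepting strategy is $m$-fair. So an $m$-fair control exists exactly when the input is accepted.

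Since $\lfloor\log_2m!\rfloor\ge(m/4)\log_2m$, we have $k\le4s/\log_2m+m$. Also $\alpha/(\alpha-1)\le m+2\le m^2$. For fixed $\alpha$ this gives
$$\Big(\frac\alpha{\alpha-1}\Big)^{\kappa k}=O(2^{8\kappa s}).$$
Here $s=O(\ell)$, with a constant that depends only on $L_0$. A small enough absolute $\kappa$ thus contradicts the choice of $L_0$. ∎

### 6.2 Stretch at Least Two

*Proof of Theorem 5(iii):* **Membership.** For $Z\subseteq Q$, let $\Phi(Z)$ be the set of states from which the plant can be controlled for $N^*$ steps, without deadlock, so that every resulting run satisfies condition (b) of Lemma 1 for $\mathbf N$ and ends in $Z$.

Membership in $\Phi(Z)$ is decidable in alternating polynomial time: the enabled set is chosen existentially and the next event universally. The map $\Phi$ is monotone, so its greatest fixed point $Z^*$ is reached after at most $n$ iterations, in polynomial space. We answer *yes* exactly when $q_0\in Z^*$.

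If some control meets $\mathbf N$, the set $Z$ of plant states that it reaches satisfies $Z\subseteq\Phi(Z)$. Hence $q_0\in Z^*$.

If $q_0\in Z^*$, apply the $N^*$-step controls one after another. The run is then divided into blocks of $N^*+1$ states, with consecutive blocks sharing an endpoint. Consider the times $t,\dots,t+2N_i$. If no endpoint lies strictly between $t$ and $t+N_i$, then $[t,t+N_i]$ lies in one block. Otherwise $[t',t'+N_i]$ does, where $t'$ is such an endpoint. In both cases task $i$ is served. So the control meets $2\mathbf N$, and hence $\alpha\mathbf N$.

**Hardness.** Take a quantified Boolean formula in prenex conjunctive normal form, with at least two clauses, none of them empty. Let $r=\lfloor\alpha\rfloor$. The tasks are the $r$-tuples of clauses, and there are polynomially many. The rounds are labeled cyclically by $1,\dots,r$.

In each round the variables are set in the order of the prefix, existential ones by the supervisor and universal ones by the environment. In a round labeled $j$, making a literal true serves every tuple whose $j$th clause contains that literal.

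If the formula is true, a winning strategy serves all tasks in every round, which is 1-fair. If it is false, the environment can falsify some clause $C_j$ in round $j$, for each $j=1,\dots,r$. The task $(C_1,\dots,C_r)$ is then missed in all these rounds, so no control is $r$-fair. Lemma 2 with $m=1$ and $m'=r$ completes the reduction. ∎

*Proof of Theorem 5(iv):* Take a graph on $k$ vertices with independence number $\iota$, and an integer $1\le b\le k$. The tasks are the vertices. In each round the environment serves one endpoint of every edge, and then the supervisor serves $b$ tasks. Let $r=\lceil k^{1-\varepsilon}\rceil$, and apply Lemma 2 with $m=1$ and $m'=\alpha=r$.

The tasks that the environment leaves unserved in a round form an independent set. So if $\iota\le b$, there is a 1-fair control, and the answer must be *yes*.

If $\iota>rb$, the environment can avoid a fixed maximum independent set, and the supervisor cannot cover that set in $r$ rounds. Then $r\mathbf N$ is unsolvable, and the answer must be *no*.

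The least $b$ that receives the answer *yes* therefore satisfies $b\le\iota\le rb$. For large $k$ this approximates $\iota$ within $k^{1-\varepsilon/2}$, which is NP-hard. ∎

## 7 Conclusion and Future Work

We have shown that any fixed tolerance on the step bounds replaces the product of the bounds in quantitatively nonblocking control by one clock and a constant factor per task. The best such factor is determined up to an additive one for stretch below two. For larger stretch, the reciprocal of its binary logarithm is determined up to an additive one. The complexity of deciding solvability, with unary bounds, changes from EXPTIME-complete to PSPACE-complete exactly at stretch two.

Two questions are left open. The first is the exact value of $\gamma(\alpha)$ between the thresholds of Theorem 1, where permissiveness may make a difference. The second is whether the relaxed problem stays PSPACE-hard when the stretch grows as a power of $k$.
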